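\documentclass[final,1p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\Cond}{cond}
\DeclarePairedDelimiter{\Norm}{\lVert}{\rVert}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rcc}{\mathrm{cc}}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\PITG}{P_{\mathrm{ITG}}}
\newcommand{\PTG}{P_{\mathrm{TG}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the condition number estimate for a multiscale three-grid preconditioner for Darcy flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short and self-contained proof of the condition number estimate of Ye, Fu, Chung and Huang for their spectral three-grid preconditioner for Darcy flow in high-contrast media. The known argument combines an approximation property of each coarse space, two applications of the XZ-identity and a perturbation theorem for inexact two-grid methods. None of these is needed. An energy identity bounds the condition number by the constant $C_\star$ in the assumption on the fine-grid smoother, and two Rayleigh quotients show that the remaining factors of the estimate are at least one. This proves a sharper inequality under the same hypotheses, with the generic constant equal to $4$. As a complement, we use the same identity to derive a variant in which the contrast can enter only through the local eigenvalues when damped block Jacobi smoothers are used.
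\end{abstract}

\end{frontmatter}

\section{Introduction}
Most of the cost of a subsurface flow simulation is usually spent on the pressure equation, which becomes severely ill-conditioned when the permeability varies over many orders of magnitude. Coarse spaces spanned by eigenvectors of local spectral problems are an established remedy \cite{Galvis2010,Efendiev2012}. For cell-centered discretizations, these problems can be posed on non-overlapping blocks \cite{YeOverlap}. Ye, Fu, Chung and Huang \cite{Ye2024} nested two such spaces to obtain a three-grid preconditioner $\PITG$ for the pressure matrix $A$. Their main theorem \cite[Theorem~4.3]{Ye2024} is the estimate
\begin{equation}\label{eq:target}
    \Cond(\PITG^{-1}A)\le\max\left\{\Cs\frac{C_\star\,\lambda_{\max}(\Mt_\rc)}{C_\lambda\,C_{\rc,\lambda}},\,1\right\}.
\end{equation}
Here $C_\star$ compares the symmetrized fine-grid smoother with $A$, the matrix $\Mt_\rc$ is the symmetrized coarse-grid smoother, $C_\lambda$ and $C_{\rc,\lambda}$ are the smallest local eigenvalues discarded on the two levels, and $\Cs$ is a generic constant.

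The proof in \cite{Ye2024} establishes an approximation property for each coarse space. It turns each of them into a two-grid bound through the XZ-identity \cite{Xu2002,Falgout2005}, and joins the two bounds through a perturbation theorem of Notay \cite{Notay2007}. The recent analysis of a related three-grid method by Zhong, Fu and Zhong \cite{Zhong2026} follows the same route. Sharper bounds for inexact two-grid methods, obtained from eigenvalue identities and Weyl's theorem, are due to Xu and Zhang \cite{Xu2022}.

Our proof of \cref{eq:target} consists of the three inequalities
\[
    \Cond(\PITG^{-1}A)\le C_\star,\qquad C_\lambda\le\Cs,\qquad C_{\rc,\lambda}\le\lambda_{\max}(\Mt_\rc),
\]
each of which takes a few lines. The first expresses the familiar fact that a symmetric Galerkin cycle is no worse than its smoother. It can also be deduced from \cite[Theorem~3.2(i)]{Xu2022}, and we prove it by the classical splitting of a V-cycle into two adjoint halves (cf.~\cite{McCormick1985}). Our contribution is the observation that the other two inequalities always hold, so that the first one already implies \cref{eq:target}.

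It follows that \cref{eq:target}, as stated, cannot detect any benefit of the coarse spaces. To exhibit this benefit, the smoother should be compared with a diagonal or block diagonal matrix instead of $A$, as is done in \cite{Zhong2026,Krzysik2026}. We include a short proof of such a variant, based on an argument that goes back to Brandt \cite{Brandt1986} and to Ruge and St\"uben \cite{Ruge1987}. The proof of \cref{eq:target} does not depend on it.

We fix the discretization in \cref{sec:pre} and recall the preconditioner in \cref{sec:prec}. \Cref{sec:anal} contains the proof of \cref{eq:target}. The variant and its application to block Jacobi smoothers occupy \cref{sec:robust}, and a brief conclusion follows.

\section{Preliminaries}\label{sec:pre}
For symmetric matrices, $X\lesssim Y$ means that $Y-X$ is positive semidefinite. For a positive definite $X$, we write $\Norm{v}_X^2=v\cdot Xv$ and use the same symbol for the induced operator norm.

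\subsection{The model problem and the discretization}
Let $\Omega\subset\Real^d$, with $d=2$ or $3$, be a box covered by a Cartesian mesh $\mathcal{T}_h$ of $n$ cells with side lengths $h^1,\dots,h^d$. The pressure solves $-\Div(\mathbb{K}\nabla p)=f$, where $\mathbb{K}=\Diag(\kappa^1,\dots,\kappa^d)$ is positive and constant on each cell. As in the analysis of \cite{Ye2024}, a Dirichlet condition is imposed on a nonempty set $\mathcal{E}_h^{\mathrm{D}}$ of boundary faces, and a no-flow condition on the others.

Put $\widetilde{\kappa}^j_\tau=\kappa^j|_\tau/(h^j)^2$, and let $k_{\tau,e}=\widetilde{\kappa}^j_\tau$ if $e$ is a face of the cell $\tau$ normal to the $j$-th axis. An internal face $e\in\mathcal{E}_h^0$, shared by cells $\tau$ and $\tau'$, carries the harmonic average $\widetilde{\kappa}_e=2/(k_{\tau,e}^{-1}+k_{\tau',e}^{-1})$. The lowest-order Raviart--Thomas method with trapezoidal quadrature gives, after elimination of the velocity, the symmetric positive definite matrix $A$ with
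\begin{equation}\label{eq:A}
    v\cdot Av=\sum_{e\in\mathcal{E}_h^0}\widetilde{\kappa}_e\,(v_\tau-v_{\tau'})^2+\sum_{e\in\mathcal{E}_h^{\mathrm{D}}}2k_{\tau,e}\,v_\tau^2,\qquad v\in\Real^n .
\end{equation}

\subsection{The weighted mass matrix}
Let $S$ be the diagonal matrix with entries $S_{\tau\tau}=\widetilde{\kappa}^1_\tau+\dots+\widetilde{\kappa}^d_\tau$. Both $A$ and $S$ have been divided by the volume of a cell. The generic constant in \cref{eq:target} is any $\Cs$ such that
\begin{equation}\label{eq:Cs}
    A\lesssim\Cs S .
\end{equation}
One may always take $\Cs=4$. Indeed, the Cauchy--Schwarz inequality gives
\[
    \widetilde{\kappa}_e\,(v_\tau-v_{\tau'})^2\le 2k_{\tau,e}\,v_\tau^2+2k_{\tau',e}\,v_{\tau'}^2 .
\]
Thus every face in \cref{eq:A} charges at most $2k_{\tau,e}v_\tau^2$ to each adjacent cell $\tau$, and a cell has two faces normal to each axis.

\section{The multiscale three-grid preconditioner}\label{sec:prec}
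We recall the construction of \cite{Ye2024}. The cells are grouped into boxes that form the coarse mesh $\mathcal{T}_\rc$, and these are grouped into larger boxes that form the coarse-coarse mesh $\mathcal{T}_\rcc$. For an element $K$ of either mesh, let $a_K$ be the bilinear form obtained from \cref{eq:A} by keeping only the faces interior to $K$. Since the elements do not overlap, on either mesh we have
\begin{equation}\label{eq:local}
    \sum_K a_K(v,v)\le\Norm{v}_A^2 .
\end{equation}

Both coarse spaces come from the local spectral problem of finding $\varphi\in V(K)\setminus\{0\}$ and $\lambda$ with
\begin{equation}\label{eq:spec}
    a_K(\varphi,q)=\lambda\,\varphi\cdot Sq\qquad\forall q\in V(K).
\end{equation}
Its eigenvalues are $0=\lambda_0^K<\lambda_1^K\le\cdots$, and the first $l_K\ge1$ eigenvectors, chosen $S$-orthonormal, are retained. For $K\in\mathcal{T}_\rc$, the space $V(K)$ consists of all vectors of $\Real^n$ supported in $K$, and the retained eigenvectors of all these elements span $W_\rc$. For $K\in\mathcal{T}_\rcc$, it consists of the vectors of $W_\rc$ supported in $K$, and the retained eigenvectors span $W_\rcc\subset W_\rc$. The spectral constants are
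\[
    C_\lambda=\min_{K\in\mathcal{T}_\rc}\lambda^K_{l_K},\qquad C_{\rc,\lambda}=\min_{K\in\mathcal{T}_\rcc}\lambda^K_{l_K}.
\]
These definitions presuppose that some eigenvector is discarded on each level. Elements on which none is discarded are omitted from the minima.

The eigenvectors spanning $W_\rc$ are the rows of a matrix $R_\rc$, and those spanning $W_\rcc$ are the rows of $R_\rcc R_\rc$. We have $R_\rc SR_\rc^\T=I$, and the Galerkin matrices $A_\rc=R_\rc AR_\rc^\T$ and $A_\rcc=R_\rcc A_\rc R_\rcc^\T$ are positive definite. The smoothers $M$ and $M_\rc$ need not be symmetric. Throughout, we assume as in \cite{Ye2024} that
\begin{equation}\label{eq:hyp}
    M+M^\T-A\quad\text{and}\quad M_\rc+M_\rc^\T-A_\rc\quad\text{are positive definite}.
\end{equation}
Then $M$ and $M_\rc$ are invertible, and the symmetrized smoothers
\[
    \Mt=M^\T(M+M^\T-A)^{-1}M,\qquad \Mt_\rc=M_\rc^\T(M_\rc+M_\rc^\T-A_\rc)^{-1}M_\rc
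\]
are positive definite. One V-cycle with an exact solve on $W_\rcc$ defines the preconditioner through
\begin{align}
    \PITG^{-1} & =M^{-\T}+M^{-1}-M^{-\T}AM^{-1}+(I-M^{-\T}A)R_\rc^\T B_\rc^{-1}R_\rc(I-AM^{-1}),\label{eq:P} \\
    B_\rc^{-1} & =M_\rc^{-\T}+M_\rc^{-1}-M_\rc^{-\T}A_\rc M_\rc^{-1}+(I-M_\rc^{-\T}A_\rc)R_\rcc^\T A_\rcc^{-1}R_\rcc(I-A_\rc M_\rc^{-1}).\label{eq:B}
\end{align}
As usual, $\Cond(\PITG^{-1}A)$ is the ratio of the largest eigenvalue of $\PITG^{-1}A$ to the smallest.

\section{Analysis}\label{sec:anal}
Let $C_\star>0$ satisfy $\Mt\lesssim C_\star A$. We write the corrections on all three levels as matrices on $\Real^n$:
\[
    N_0=M^{-1},\qquad N_1=R_\rc^\T M_\rc^{-1}R_\rc,\qquad N_2=R_\rc^\T R_\rcc^\T A_\rcc^{-1}R_\rcc R_\rc .
\]
Put $G_k=I-N_k^\T A$. Its adjoint in the $A$-inner product is $G_k^*=I-N_kA$, and $G_2$ is an $A$-orthogonal projection. Multiplying out \cref{eq:P,eq:B} gives $I-\PITG^{-1}A=G_0(I-R_\rc^\T B_\rc^{-1}R_\rc A)G_0^*$ and $I-R_\rc^\T B_\rc^{-1}R_\rc A=G_1G_2G_1^*$. Hence
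\begin{equation}\label{eq:factor}
    I-\PITG^{-1}A=FF^*,\qquad F=G_0G_1G_2 .
\end{equation}
Expanding a square gives the energy identity
\begin{equation}\label{eq:energy}
    \Norm{G_kv}_A^2=\Norm{v}_A^2-Av\cdot\bigl(N_k+N_k^\T-N_kAN_k^\T\bigr)Av .
\end{equation}
For $k=0,1,2$, the matrix in parentheses equals $\Mt^{-1}$, $R_\rc^\T\Mt_\rc^{-1}R_\rc$ and $N_2$, respectively. All three are positive semidefinite, and the first satisfies $C_\star^{-1}A^{-1}\lesssim\Mt^{-1}$. Therefore $\Norm{G_1}_A\le1$, $\Norm{G_2}_A\le1$ and $\Norm{G_0}_A^2\le1-1/C_\star$. The eigenvalues of $FF^*$ thus lie in $[0,1-1/C_\star]$, and \cref{eq:factor} proves the following lemma.

\begin{lemma}\label{lem:smoother}
    The eigenvalues of $\PITG^{-1}A$ lie in $[1/C_\star,1]$.
\end{lemma}

We turn to the other factors in \cref{eq:target}. By \cref{eq:local}, every eigenpair of \cref{eq:spec} satisfies
\[
    \lambda\Norm{\varphi}_S^2=a_K(\varphi,\varphi)\le\Norm{\varphi}_A^2 .
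\]
Together with \cref{eq:Cs}, this gives $\lambda\le\Cs$. If $K\in\mathcal{T}_\rcc$, then $\varphi=R_\rc^\T y$ for some $y$, and the same inequality reads $\lambda\,y\cdot y\le y\cdot A_\rc y$. So $\lambda\le\lambda_{\max}(A_\rc)$ in this case. Finally, \cref{eq:energy} with $k=1$ and $v\in W_\rc$ has a nonnegative left-hand side. This means that $A_\rc\Mt_\rc^{-1}A_\rc\lesssim A_\rc$, that is, $A_\rc\lesssim\Mt_\rc$. We conclude that
\begin{equation}\label{eq:factors}
    C_\lambda\le\Cs\qquad\text{and}\qquad C_{\rc,\lambda}\le\lambda_{\max}(\Mt_\rc).
\end{equation}
\Cref{lem:smoother} and \cref{eq:factors} together prove the main theorem.

\begin{theorem}\label{thm:main}
    Assume \cref{eq:hyp} and $\Mt\lesssim C_\star A$. Then, for every $\Cs$ satisfying \cref{eq:Cs}, and in particular for $\Cs=4$,
    \[
        \Cond(\PITG^{-1}A)\le C_\star\le\Cs\frac{C_\star\,\lambda_{\max}(\Mt_\rc)}{C_\lambda\,C_{\rc,\lambda}} .
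    \]
    Consequently, \cref{eq:target} holds.
\end{theorem}

Since $C_\star\ge1$, the maximum with $1$ in \cref{eq:target} is never needed. The proof also shows that the right-hand side of \cref{eq:target} is at least $C_\star$, however many eigenvectors are retained.

\section{Application to block Jacobi smoothers}\label{sec:robust}
The constant $C_\star$ can grow with the contrast, as we shall see below. We therefore derive from \cref{eq:energy} a bound in which it does not appear. Let $C_\diamond$ satisfy $\Mt\lesssim C_\diamond S$, and put
\[
    \rho=C_\diamond/C_\lambda,\qquad \rho_\rc=\lambda_{\max}(\Mt_\rc)/C_{\rc,\lambda}.
\]
By \cref{eq:factors}, $\rho_\rc\ge1$. Let $\PTG^{-1}$ be defined by \cref{eq:P} with $A_\rc^{-1}$ in place of $B_\rc^{-1}$.

Given $v\in\Real^n$, expand it in the local eigenvectors on every coarse element, and let $w\in W_\rc$ be the sum of the retained terms. The discarded eigenvalues are at least $C_\lambda$, so \cref{eq:local} yields
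\[
    \Norm{v-w}_{\Mt}^2\le C_\diamond\Norm{v-w}_S^2\le\rho\sum_{K\in\mathcal{T}_\rc}a_K(v,v)\le\rho\Norm{v}_A^2 .
\]
If $v$ is $A$-orthogonal to $W_\rc$, then
\[
    \Norm{v}_A^2=Av\cdot(v-w)\le\sqrt{\rho}\,\Norm{Av}_{\Mt^{-1}}\Norm{v}_A ,
\]
and \cref{eq:energy} gives $\Norm{G_0v}_A^2\le(1-1/\rho)\Norm{v}_A^2$. The matrix $Q=I-R_\rc^\T A_\rc^{-1}R_\rc A$ is the $A$-orthogonal projection onto the space of such vectors, and $I-\PTG^{-1}A=(G_0Q)(G_0Q)^*$. Hence $\rho^{-1}A^{-1}\lesssim\PTG^{-1}$.

Next, expand $v=R_\rc^\T y$ on the coarse-coarse elements, and let $w=R_\rc^\T R_\rcc^\T z$ be the sum of the retained terms. Since $R_\rc SR_\rc^\T=I$, we obtain in the same way
\[
    \Norm{y-R_\rcc^\T z}_{\Mt_\rc}^2\le\lambda_{\max}(\Mt_\rc)\Norm{v-w}_S^2\le\rho_\rc\Norm{y}_{A_\rc}^2 .
\]
The preceding argument, applied to $(A_\rc,M_\rc,R_\rcc)$ in place of $(A,M,R_\rc)$, now gives $\rho_\rc^{-1}A_\rc^{-1}\lesssim B_\rc^{-1}$. We insert this into \cref{eq:P}, whose first three terms add up to the positive definite matrix $M^{-\T}(M+M^\T-A)M^{-1}$. As $\rho_\rc\ge1$, it follows that
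\[
    (\rho\rho_\rc)^{-1}A^{-1}\lesssim\rho_\rc^{-1}\PTG^{-1}\lesssim\PITG^{-1}.
\]
The eigenvalues of $\PITG^{-1}A$ are at most $1$ by \cref{eq:factor}, so we have proved the following result.

\begin{theorem}\label{thm:robust}
    Assume \cref{eq:hyp} and $\Mt\lesssim C_\diamond S$. Then
    \[
        \Cond(\PITG^{-1}A)\le\frac{C_\diamond\,\lambda_{\max}(\Mt_\rc)}{C_\lambda\,C_{\rc,\lambda}} .
    \]
\end{theorem}

The choice $C_\diamond=\Cs C_\star$ is always admissible and returns \cref{eq:target} once more, but much smaller values may be available. Let $D$ and $D_\rc$ be the block diagonal parts of $A$ and $A_\rc$ with respect to $\mathcal{T}_\rc$ and $\mathcal{T}_\rcc$, respectively. Then $v\cdot Dv=\sum_{K\in\mathcal{T}_\rc}\Norm{v|_K}_A^2$, where $v|_K$ is extended by zero. Applying $(a-b)^2\le2a^2+2b^2$ on the faces between elements, and \cref{eq:Cs} to each $v|_K$, we find $A\lesssim2D\lesssim8S$. The same reasoning on $\mathcal{T}_\rcc$ with $v=R_\rc^\T y$ gives $A_\rc\lesssim2D_\rc\lesssim8I$.

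Hence the damped block Jacobi smoothers $M=2D$ and $M_\rc=2D_\rc$ satisfy \cref{eq:hyp}. Moreover, $\Mt^{-1}=2M^{-1}-M^{-1}AM^{-1}$ lies between $M^{-1}$ and $2M^{-1}$, so that $D\lesssim\Mt\lesssim8S$. Likewise $\Mt_\rc\lesssim8I$. For every permeability field, \cref{thm:robust} therefore gives
\[
    \Cond(\PITG^{-1}A)\le\frac{64}{C_\lambda\,C_{\rc,\lambda}} .
\]

For these smoothers, $C_\star$ has no bound independent of the contrast. Take cubic cells of side $h$ and a scalar permeability that equals $\eta\ge1$ on two adjacent interior cells lying in different coarse elements, and equals $1$ elsewhere. The indicator vector $v$ of the two cells has $v\cdot Dv\ge2\eta/h^2$ and $v\cdot Av\le2(4d-2)/h^2$, which forces $C_\star\ge\eta/(4d-2)$. We note that the computations in \cite{Ye2024} use incomplete factorizations of the blocks, for which we do not estimate $C_\diamond$.

\section{Conclusion}
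We proved the three-grid estimate of Ye, Fu, Chung and Huang under its original hypotheses, using one factorization, one energy identity and two Rayleigh quotients. The argument needs no approximation property and no two-grid theory, and it yields the sharper bound $C_\star$. The effect of the spectral coarse spaces becomes visible when the smoother is measured against the weighted mass matrix, and the same identity gives that estimate as well.

\end{document}
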